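\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\Var}{\operatorname{Var}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\err}{\operatorname{err}}\newcommand{\FP}{\operatorname{FP}}\newcommand{\FN}{\operatorname{FN}}
\newcommand{\ind}{\mathbf 1}\newcommand{\wh}{\widehat}
\title{Cost-Sensitive Agnostic Learning of Affine Halfspaces\\ under Log-Concave Marginals}
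\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Affine halfspaces can be learned properly to error $C\OPT+\varepsilon$ in polynomial time under every log-concave marginal. We determine what becomes of this theorem when a false negative costs $\lambda$ times as much as a false positive and $C$ may not depend on $\lambda$. We give a proper learner that uses polynomially many samples and runs in time $\poly(d,1/\varepsilon)\,\lambda^{O(\log\lambda)}$. Under the randomized Exponential Time Hypothesis, the exponent $\log\lambda$ cannot be lowered to $(\log\lambda)^{1-\gamma}$ for any $\gamma>0$. This holds for every constant $C$, already at constant $\varepsilon$ and under the product Laplace marginal. The obstruction needs both a proper output and a non-Gaussian marginal: time $\poly(d,\lambda,1/\varepsilon)$ suffices for proper learning under the Gaussian, and for improper learning under every log-concave marginal. The main geometric tool is a quadratic version of zonoid depth whose logarithm is smooth, with dimension-free constants, in the norm of a weighted cap.
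\end{abstract}

\section{Introduction}
A small classification error says little about a rare class. If the positive class has mass $p$ and the best halfspace has error comparable to $p$, then always predicting the negative label is already a constant-factor approximation. The usual remedy is to charge more for a missed positive. Balanced error and Neyman--Pearson classification are two forms of this remedy.

For equal costs, Zheng \cite{zheng26} gives a proper polynomial-time constant-factor learner for affine halfspaces under all log-concave marginals, extending the homogeneous case \cite{abl17}. At cost ratio $\lambda$, that theorem gives only the factor $O(\lambda)$. It cannot be applied to reweighted data, because reweighting by a noisy label destroys log-concavity. We ask whether a factor independent of $\lambda$ is possible, and at what computational price.

Let $(X,Y)\in\R^d\times\{0,1\}$ have marginal $P$ and arbitrary labels. We identify a classifier with its positive set. The class $\mathcal H_d$ consists of the closed affine halfspaces together with $\emptyset$ and $\R^d$. For $\lambda\ge1$, put
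\begin{gather*}
 \FP(h)=\Pp(X\in h,Y=0),\qquad \FN(h)=\Pp(X\notin h,Y=1),\\
 \err_\lambda(h)=\FP(h)+\lambda\FN(h),\qquad \OPT_\lambda=\inf_{h\in\mathcal H_d}\err_\lambda(h).
\end{gather*}

\begin{theorem}[Proper learning]\label{thm:main}
There are a universal constant $C$ and a randomized algorithm with the following property. Given $\lambda\ge1$, $\varepsilon,\delta\in(0,1/2)$, and iid labeled samples whose marginal is an unknown full-dimensional log-concave law, it returns $\wh h\in\mathcal H_d$ with
\begin{equation}\label{eq:goal}
 \err_\lambda(\wh h)\le C\OPT_\lambda+\varepsilon
\end{equation}
with probability at least $1-\delta$. It uses $\poly(d,\lambda,1/\varepsilon,\log(1/\delta))$ samples and time
\[
 \poly(d,1/\varepsilon,\log(1/\delta))\cdot\exp\bigl(O(\log^2\lambda)\bigr).
\]
\end{theorem}

The quasi-polynomial factor is essentially necessary. The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3SAT on $n$ clauses in time $2^{o(n)}$ \cite{ipz01}.

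\begin{theorem}[Lower bound]\label{thm:lower}
Assume randomized ETH, and let $P$ have density $2^{-d}e^{-\norm x_1}$. For every $C\ge1$ there is a constant $\varepsilon>0$ such that, for every $\gamma\in(0,1)$, no algorithm returns $\wh h\in\mathcal H_d$ satisfying~\eqref{eq:goal} with probability $2/3$ in time
\[
 \exp\bigl(O(d^{1-\gamma}+(\log\lambda)^{2-\gamma})\bigr).
\]
\end{theorem}

Changing either the marginal or the output class removes the obstruction.

\begin{theorem}[Two polynomial cases]\label{thm:poly}
The guarantee~\eqref{eq:goal}, with a universal $C$ and probability $1-\delta$, is achievable in time $\poly(d,\lambda,1/\varepsilon,\log(1/\delta))$
\begin{enumerate}
\item[(a)] with $\wh h\in\mathcal H_d$, if $P$ is the standard Gaussian;
\item[(b)] with $\wh h$ a union of polyhedra, if $P$ is any full-dimensional log-concave law.
\end{enumerate}
\end{theorem}

Thus Gaussian and Laplace marginals, which are both easy at equal costs, are separated by unequal costs. The upper bounds also control the two error types separately.

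\begin{corollary}[Both error types]\label{cor:two}
Let $\alpha,\beta\in(0,1/2)$ be given, and suppose some halfspace has $\FP\le\alpha$ and $\FN\le\beta$. Each of the three learners finds $\wh h$ with $\FP(\wh h)\le C\alpha$ and $\FN(\wh h)\le C\beta$, within its stated bounds for $\lambda=\max\{\alpha/\beta,\beta/\alpha\}$ and $\varepsilon=\max\{\alpha,\beta\}$.
\end{corollary}

Indeed, after exchanging the labels if necessary, $\lambda=\alpha/\beta$ and $\OPT_\lambda\le2\alpha$. Likewise, if $\Pp(Y=1)=1/\lambda\le1/2$, then $\err_\lambda$ is within a factor two of the sum of the two class-conditional error rates. The hard instances have this form, so all three theorems apply to balanced error.

\paragraph{Computational model.}
The upper bounds count real-arithmetic operations, as in \cite{zheng26}. We also allow uniform random reals, exponentials, and logarithms at unit cost, and we do not bound bit lengths. Theorem~\ref{thm:lower} concerns Turing machines that read the binary digits of their samples. Applied to a real-arithmetic learner, the same reduction would decide 3SAT in $2^{o(n)}$ real-arithmetic operations.

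\paragraph{Proof overview and related work.}
The strongest earlier bounds that we know follow from the partial-label learners of Diakonikolas, Kane, and Ma \cite{dkm26}, by erasing each negative label with probability $1-1/\lambda$. They lose logarithmic factors in polynomial time, or achieve a constant factor in time $\poly(d)2^{\operatorname{polylog}(\lambda/\varepsilon)}$. Their hypotheses come from boosting and are not required to be halfspaces. Reliable learning \cite{kkm12,drz24,dikm26} asks for approximation factor one, but only against comparators that make no expensive errors at all.

The difficulty is that the positives missed by a candidate can be an arbitrary $1/\lambda$ fraction of its disagreement region with the comparator. Their law is dominated by a log-concave law but need not be close to one. Section~\ref{sec:dominated} shows how to extract from such a law a short vector that, with constant probability, acts as a correct counterexample. Its length is of order $\log\lambda$. A descent method with such counterexamples needs about $\log^2\lambda$ rounds, all of which must succeed. Gaussian tails replace a logarithmic length by its square root, and this makes the search polynomial.

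Guessing a clean violator in each round is an idea from core-set algorithms with outliers \cite{bhi02,ding20}; see \cite{clarkson10} for the relation of core-sets to the Frank--Wolfe method. Those algorithms use a fixed Euclidean norm. A fixed norm is available to us when both classes are large (Section~\ref{sec:large}). For a rare class, the relevant norm is that of the unknown cap, whose covariance cannot be estimated by the method of \cite{zheng26} at our noise level. We therefore square the zonoid-depth objective of \cite{km97,zheng26}, prove that the resulting log-depth is smooth in a local norm (Section~\ref{sec:depth}), and descend in this changing norm (Section~\ref{sec:rare}).

The starting point of the descent and the improper learner both use the degree-two case of the moment-matching partition of \cite{dkm26}, which we prove in the form needed. The lower bound encodes Label Cover by sparse linear inequalities, in the manner of \cite{abss97} and of the $2^{(1/\text{margin})^{2-o(1)}}$ bound of \cite{dkm19}. We then embed the inequalities in the labels of a Laplace sample, using the fact that a sparse shift of length $\sqrt d$ changes the Laplace density by a factor of only $e^{O(\sqrt d)}$.

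\section{Elementary log-concave geometry}\label{sec:elementary}
The letters $c,C$ denote positive universal constants whose values may vary. We write $\norm g_\mu$ for the $L^2(\mu)$ norm and $\mu_K$ for $\mu$ conditioned on $K$. Log-concavity is preserved by marginalization (Pr\'ekopa's theorem) and by multiplication by a log-concave function. For a log-concave law $\mu$, an affine $g$ with $\norm g_\mu>0$, $j\ge1$, and $t\ge0$, the one-dimensional estimates of \cite{lv07} give
\begin{gather}
 \norm g_{L^j(\mu)}\le Cj\,\E_\mu|g|,\label{eq:moments}\\
 \mu(|g|\le t\norm g_\mu)\le Ct,\label{eq:smallball}\\
 \mu\bigl(g\ge\E_\mu g+t\sqrt{\Var_\mu g}\bigr)\ge1/e-t.\label{eq:centroid}
\end{gather}
Let $W$ be an affine map with $\E_\mu WW^T\preceq CI$, and let $\Pi$ be an orthogonal projection of rank $k$. Paouris's inequality \cite{paouris06} gives
\begin{equation}\label{eq:paouris}
 \bigl(\E_\mu\norm{\Pi W}^j\bigr)^{1/j}\le C(\sqrt k+j)\qquad(j\ge1).
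\end{equation}
If a probability law $V$ satisfies $V\le e^m\mu$ with $m\ge1$, then taking $j=4m$ yields
\begin{equation}\label{eq:dominated}
 \bigl(\E_V\norm{\Pi W}^4\bigr)^{1/4}\le\bigl(e^m\E_\mu\norm{\Pi W}^{4m}\bigr)^{1/(4m)}\le C(\sqrt k+m).
\end{equation}
For Gaussian $\mu$, Gaussian concentration replaces $j$ and $m$ in these upper bounds by $\sqrt j$ and $\sqrt m$.

\begin{lemma}[Overlapping laws]\label{lem:overlap}
If log-concave laws $\mu$ and $\nu$ both dominate a measure of mass $c_0>0$, then $\norm g_\mu\le C(c_0)\norm g_\nu$ for every affine $g$.
\end{lemma}
\begin{proof}
The event $|g|>\sqrt{2/c_0}\,\norm g_\nu$ has $\nu$-mass at most $c_0/2$. Its complement therefore has $\mu$-mass at least $c_0/2$. Apply~\eqref{eq:smallball}.
\end{proof}

The next lemma is a qualitative form of \cite[Lemma 7.2]{zheng26}.

\begin{lemma}[Signs determine affine functions]\label{lem:signs}
For all $c_0,r>0$ there is $\zeta>0$, independent of $d$, with the following property. Let $\mu$ be full-dimensional and log-concave, and let $f,g$ be affine with $\norm f_\mu=\norm g_\mu=1$. If $\mu(f>0)\ge c_0$, $\mu(f<0)\ge c_0$, and $\mu(fg<0)\le\zeta$, then $\norm{f-g}_\mu\le r$.
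\end{lemma}
\begin{proof}
By projecting, or adding an independent coordinate, we may take $\mu$ isotropic on $\R^2$. Then $\norm\cdot_\mu$ is the Euclidean norm of the coefficients. By~\eqref{eq:moments}, isotropic log-concave laws on $\R^2$ form a weakly compact set. Counterexamples with $\zeta\to0$ would therefore have a limit in which $f\ne g$, both signs of $f$ have positive mass, and $\mu(fg<0)=0$. The line $f=0$ crosses the interior of the support, where $fg\ge0$. Hence $g$ is a positive multiple of $f$, and normalization gives $g=f$, a contradiction.
\end{proof}

\paragraph{Empirical estimates.}
We will estimate probabilities, distribution functions, and the first two moments of laws sampled by rejection. The acceptance probabilities are inverse polynomial, and the fourth moments are polynomially bounded in the coordinates where accuracy is measured. Chebyshev's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality then give any inverse-polynomial accuracy and failure probability from polynomially many samples. In particular, a log-concave law can be whitened empirically \cite[Lemma 10.2]{zheng26}. Every subroutine is stopped at a predetermined polynomial budget.

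\section{Two estimators for dominated laws}\label{sec:dominated}
A typical sample has length $\sqrt d$, while the sample mean is vulnerable to outliers. We use a few samples in the directions of large second moment and the mean in the others. Spectral splittings of this kind also appear in \cite{lrv16,dkm19}.

\begin{lemma}[Short counterexamples]\label{lem:short}
Fix $C_0\ge1$ and $\kappa>0$. There are $\rho,C'>0$ with the following property. Let $M\ge1$, and let the random vector $W\in\R^n$ satisfy
\begin{equation}\label{eq:profile}
 \bigl(\E\norm{\Pi W}^4\bigr)^{1/4}\le C_0\bigl(\sqrt{\operatorname{rank}\Pi}+M\bigr)
\end{equation}
for every orthogonal projection $\Pi$. Let $g_1,g_2$ be unknown affine functions with $\Pp(g_1(W)\le0,\ g_2(W)\le0)\ge1-\rho$. From copies of $W$, in time $\poly(n,M)$, one can compute $w$ such that, with probability at least $3/4$,
\[
 \norm w\le C'M,\qquad g_i(w)\le\kappa\norm{\nabla g_i}\quad(i=1,2).
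\]
\end{lemma}
\begin{proof}
Take a sample with mean $\wh m$ and second-moment matrix $\wh S$, large enough that $\norm{\wh S-\E WW^T}_{\rm op}\le1$ with probability $19/20$. Put $\Lambda=4C_0^2+2$. Let $\Pi$, of rank $k$, project onto the eigenvectors of $\wh S$ with eigenvalue above $\Lambda$. On the preceding event,
\[
 \tr(\Pi\wh S)\le(2C_0^2+1)k+2C_0^2M^2\le\tfrac12\tr(\Pi\wh S)+2C_0^2M^2,
\]
so $\tr(\Pi\wh S)\le4C_0^2M^2$. Let $\bar w$ be the average of $n_0=\lceil20\Lambda/\kappa^2\rceil$ independent uniform draws from the sample, and return
\[
 w=\Pi\bar w+(I-\Pi)\wh m.
\]
We have $\norm{(I-\Pi)\wh m}^2\le\Lambda$. Conditionally on the sample,
\[
 \E\norm{\Pi\bar w}^2\le4C_0^2M^2,\qquad \E\bigl(g_i(w)-g_i(\bar w)\bigr)^2\le\Lambda\norm{\nabla g_i}^2/n_0 .
\]
By Markov's inequality, the norm bound and the two bounds $g_i(w)-g_i(\bar w)\le\kappa\norm{\nabla g_i}$ each fail with probability at most $1/20$. Unconditionally, each draw has the law of $W$. With $\rho=1/(20n_0)$, both $g_i(\bar w)$ are thus nonpositive with probability at least $19/20$. A union bound over the five events completes the proof.
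\end{proof}

\begin{lemma}[Moment-matching partition, after \cite{dkm26}]\label{lem:partition}
Let $P$ be full-dimensional and log-concave, let $\beta\in(0,1/2)$, and let $V\le P/\beta$ be a probability law. From samples of both laws, in time $\poly(d,1/\beta)$ and with probability $9/10$, one can find disjoint polyhedra covering all but $\beta$ of the mass of $V$, such that each of them, $K$, satisfies $P(K)\ge\beta^C$ and
\begin{equation}\label{eq:cell}
 V_K(H)\ge1-10^{-4}\quad\Longrightarrow\quad P_K(H)\ge1/4\qquad\text{for all }H\in\mathcal H_d.
\end{equation}
\end{lemma}
\begin{proof}
Set $\kappa=1/50$ and $\zeta=\beta^{2/\gamma}/3$, where the constant $\gamma\in(0,1/4]$ is fixed below. Start with the single cell $\R^d$. To process a cell $K$, estimate $V(K)$ within $\zeta$, and abandon $K$ if the estimate is below $2\zeta$. Otherwise $V(K)\ge\zeta$ and $P(K)\ge\beta\zeta$. Choose affine coordinates $Z$ in which $P_K$ has mean of norm at most one and covariance between $I/2$ and $2I$. Estimate $\E Z$ and $\E ZZ^T$ under $V_K$ and $P_K$ within $\kappa/10$, in Euclidean and operator norm. Accept $K$ if both estimated differences are at most $\kappa/2$.

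Suppose $K$ is accepted and $H=\{g\ge0\}$ satisfies the premise of~\eqref{eq:cell}. Let $\sigma^2=\Var_{P_K}g$. The two means of $g$ differ by at most $2\kappa\sigma$, and $\Var_{V_K}g\le9\sigma^2$. Cantelli's inequality gives $\E_{V_K}g\ge-0.04\sigma$. Hence $\E_{P_K}g\ge-0.08\sigma$, and~\eqref{eq:centroid} proves~\eqref{eq:cell}.

If $K$ is not accepted, we obtain a unit vector $u$ for which the first or second moments of $u^TZ$ differ by more than $\kappa/4$. Put $p=V_K(u^TZ\ge t)$ and $q=P_K(u^TZ\ge t)$. The moment differences are $\int(p-q)\,dt$ and $\int2t(p-q)\,dt$, so some $t$ has $|p-q|\ge(\kappa/8)(1+|t|)^{-3}$. Both laws have tails at most $C(\beta\zeta)^{-1}e^{-c|t|}$, which forces $|t|\le C\log(1/(\beta\zeta))$. Using empirical distribution functions, find $t$ in this range with
\[
 |p-q|\ge(\kappa/16)(1+|t|)^{-3}.
\]
Split $K$ along $u^TZ=t$ and process both parts.

Consider $\Phi=\sum_KV(K)^{1/2-\gamma}P(K)^{1/2}$, summed over all current cells. Initially $\Phi=1$. A split multiplies the term of $K$ by
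\[
 F=p^{1/2-\gamma}q^{1/2}+(1-p)^{1/2-\gamma}(1-q)^{1/2}.
\]
By symmetry, suppose $t\ge0$. If $t$ exceeds a large constant, then $q\le Ce^{-ct}$ implies $p\ge(\kappa/16)(1+t)^{-3}$ and $q\le(p/8)^2$. In this case $F\le p/8+(1-p)^{1/4}\le1-p/8$. For smaller $t$ we have $|p-q|\ge c$. On this compact set of pairs, $F<1$ at $\gamma=0$, so $F\le1-c$ for a small fixed $\gamma>0$. Every split therefore lowers $\Phi$ by at least $\beta^C$, and there are polynomially many splits.

Finally, $P\ge\beta V$ gives $\sum_KV(K)^{1-\gamma}\le\beta^{-1/2}\Phi\le\beta^{-1/2}$. Abandoned cells have $V(K)\le3\zeta$, so their total mass is at most $(3\zeta)^\gamma\beta^{-1/2}\le\beta$.
\end{proof}

\section{Comparators with two large classes}\label{sec:large}
Throughout Sections~\ref{sec:large}--\ref{sec:rare}, the learner is given $\alpha$ below a small universal constant, and an unknown $H\in\mathcal H_d$ has $\err_\lambda(H)\le\alpha$. Put
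\[
 \beta=\alpha/\lambda,\qquad L=1+\log\lambda,\qquad N=\log(1/\beta).
\]
Thus $\FP(H)\le\alpha$ and $\FN(H)\le\beta$. Call $h$ \emph{good} if $\FP(h)\le C\alpha$ and $\FN(h)\le C\beta$, for a sufficiently large universal $C$. Polynomial means polynomial in $d$ and $1/\beta$.

We use one external learning theorem. By \cite[Corollary 1.2]{zheng26}, for every full-dimensional log-concave marginal, a halfspace with $\err_1\le C\OPT_1+\varepsilon$ can be found with probability $1-\delta$ in time $\poly(d,1/\varepsilon,\log(1/\delta))$. Taking $\varepsilon=\alpha$, we may assume that we have $h_0=\{f_0\ge0\}$ with
\begin{equation}\label{eq:warm}
 P(h_0\triangle H)\le C\alpha.
\end{equation}

A \emph{$T$-round search} starts from an initial state. In each round it takes the state and a fresh batch of samples and random numbers, and returns a candidate halfspace and a new state in polynomial time. The search is \emph{correct} if the analysis can declare some states valid at each time so that:
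\begin{itemize}
\item the initial state is valid, and no state is valid at time $T$;
\item from a valid state, with probability at least $1/2$, the candidate is good or the new state is valid.
\end{itemize}
A correct search produces a good candidate with probability at least $2^{-T}$.

\begin{proposition}[Search near a known halfspace]\label{prop:large}
There is a universal $A\ge1$ such that, if $10A\alpha<P(H)<1-10A\alpha$, polynomial-time preprocessing gives a correct search with probability $9/10$. It has $O(L^2)$ rounds. For the standard Gaussian, it can be taken to have $O(N)$ rounds.
\end{proposition}
\begin{proof}
We localize around $h_0$ with an exponential weight. For large $A$, both sides of $h_0$ have mass at least $9A\alpha$. Use an empirical quantile to rescale $f_0$ so that $A\alpha\le P(|f_0|\le1)\le2A\alpha$. Define the log-concave law
\[
 R=e^{-|f_0|}P/m_0,\qquad m_0=\E_Pe^{-|f_0|}.
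\]
Let $\omega$ and $F$ be the density and distribution function of $f_0(X)$ under $P$. The function $\omega\circ F^{-1}$ is nonnegative and concave on $(0,1)$, since its derivative is $(\log\omega)'\circ F^{-1}$. On $[-1,1]$, the values of $F$ stay within $\frac12\min\{F(0),1-F(0)\}$ of $F(0)$. Hence $\omega/\omega(0)\in[1/2,3/2]$ there, and log-concavity gives $\omega(t)\le\omega(0)(3/2)^{|t|}$ for $|t|\ge1$. Since $3/2<e$, we obtain
\begin{equation}\label{eq:band}
 cA\alpha\le m_0\le CA\alpha,\quad R(f_0>0),\,R(f_0<0)\ge c,\quad c\le\Var_Rf_0\le\norm{f_0}_R^2\le C,
\end{equation}
with constants independent of $A$.

By~\eqref{eq:moments}, we can fix a small universal $r>0$ such that $\E_Re^{2|g|}\le2$ whenever $g$ is affine and $\norm g_R\le5r$. For such $g$ and $s\ge0$,
\begin{equation}\label{eq:wedge}
 P(s\le|f_0|\le|g|)\le m_0\E_R\bigl[e^{|g|}\ind\{|g|\ge s\}\bigr]\le2m_0e^{-s}.
\end{equation}
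Note that $h_0$ and $\{f_0+g\ge0\}$ can disagree only where $|f_0|\le|g|$. Also $R(h_0\triangle H)\le C/A$. Fix $A$ so large that Lemma~\ref{lem:signs} gives $H=\{f_0+g_*\ge0\}$ with $\norm{g_*}_R\le r/2$. From now on $m_0\le C\alpha$.

Estimate the second moments of $(1,X)$ under $R$ to obtain an affine map $\chi:\R^d\to\R^{d+1}$ with $I/4\preceq\E_R\chi\chi^T\preceq4I$. Then $g_*=u_*^T\chi$ with $\norm{u_*}\le r$. The state is a vector $u$, initially zero, and the candidate is
\[
 h=\{f_0+u^T\chi+r\ge0\}.
\]
Suppose $\norm{u-u_*}\le r$. Then $\norm{u^T\chi+r}_R\le5r$, so~\eqref{eq:wedge} with $s=0$ and~\eqref{eq:warm} give $\FP(h)\le C\alpha$. Put $M=L$. Applying~\eqref{eq:wedge} to both $h$ and $H$ gives
\begin{equation}\label{eq:far}
 P\bigl((H\setminus h)\cap\{|f_0|>M\}\bigr)\le C\beta.
\end{equation}

Suppose $\FN(h)>C_1\beta$ for a large constant $C_1$; otherwise $h$ is good. Let $V$ be the law of $X$ given $Y=1$, $X\notin h$, and $|f_0(X)|\le M$. By~\eqref{eq:far} and $\FN(H)\le\beta$, this event has probability at least $C_1\beta/2$. Therefore $V(H)\ge1-2/C_1$ and $V\le e^M(m_0/\beta)R\le e^{CL}R$. By~\eqref{eq:dominated}, $W=\chi(X)$ satisfies~\eqref{eq:profile} under $V$.

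On $H\setminus h$ we have $(u_*-u)^T\chi\ge r$. Lemma~\ref{lem:short} with $\kappa=1/2$ thus gives, with probability at least $1/2$ after allowing for rejection sampling, a vector $w$ with $(u_*-u)^Tw\ge r/2$ and $\norm w\le C_2M$. The new state $u'=u+rw/(2C_2^2M^2)$ then satisfies
\[
 \norm{u'-u_*}^2\le\norm{u-u_*}^2-r^2/(4C_2^2M^2).
\]
Declare $u$ valid at time $t$ if $\norm{u-u_*}^2\le r^2(1-t/(4C_2^2M^2))$. The search is correct with $O(M^2)$ rounds.

For the Gaussian, take $M=\sqrt N$. Only~\eqref{eq:far} and~\eqref{eq:profile} need new proofs. Under both $P$ and $R$, the component $X_\perp$ orthogonal to $\nabla f_0$ is standard Gaussian and independent of $f_0(X)$. By~\eqref{eq:band}, each affine $g=b_0+b_1f_0+v^Tx_\perp$ has $|b_0|,|b_1|,\norm v\le C\norm g_R$. Choose $r$ so that these are at most $1/4$ when $\norm g_R\le5r$. Then $M\le|f_0|\le|g|$ forces $|v^Tx_\perp|\ge M/2$, which has probability at most $2e^{-2N}$. This proves~\eqref{eq:far}. The same coefficient bounds give $\chi=\chi_0+\chi_1f_0+Bx_\perp$ with $\norm{\chi_0},\norm{\chi_1},\norm B_{\rm op}\le C$. Under $V$, the first two terms have norm at most $CM$. Since $V\le e^NP$, the Gaussian form of~\eqref{eq:dominated} bounds the third term and proves~\eqref{eq:profile}.
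\end{proof}

\section{A quadratic zonoid depth}\label{sec:depth}
When $P(H)=O(\alpha)$, the bound~\eqref{eq:warm} gives no information about the position of $H$. We will search for a point near $H$ and derive a halfspace from that point. Define
\[
 J(z)=\inf\{\E_Pf_+^2: f\text{ affine},\ f(z)=1\},\qquad \mathcal I(z)=-\log J(z)\ge0.
\]
Without the square, this is the dual formula for zonoid depth used in \cite[Section 4]{zheng26}. Call an affine function $\ell$ a \emph{score} if $P(\ell\ge t)\le e^{-t}$ for all $t\in\R$.

\begin{lemma}[The weighted cap at a point]\label{lem:cap}
Suppose $J=J(z)>0$. The infimum is attained at some $f$, and $G=f_+P/J$ is a log-concave probability law with mean $z$. Moreover $P(f\ge1)\ge J/e^2$, and
\[
 \varphi=\mathcal I(z)+2(f-1)
\]
is a score. Every score $\ell$ satisfies
\begin{equation}\label{eq:score}
 \mathcal I(z)-\ell(z)\ge-2,\qquad \norm{\ell-\ell(z)}_G\le C\bigl(\mathcal I(z)-\ell(z)+3\bigr).
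\end{equation}
\end{lemma}
\begin{proof}
If $z$ were not interior to the support, then $v^T(X-z)<0$ almost surely for some $v$, and scaling $v$ would give $J=0$. At an interior point, $v\mapsto\E(1+v^T(X-z))_+^2$ is coercive and has a minimizer. Stationarity gives $\E f_+(X-z)=0$, and hence $\E f_+=\E f_+^2=J$. This proves the assertions about $G$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 G(S)\le\sqrt{P(S)/J}\quad\text{for every event }S.
\end{equation}
Since $G(f\ge1)\ge1/e$ by~\eqref{eq:centroid}, we get $P(f\ge1)\ge J/e^2$.

The function $s\mapsto\E(f+s)_+^2$ is log-concave by Pr\'ekopa's theorem. At zero it has value $J$ and logarithmic derivative $2$. Thus $P(f+s\ge1)\le\E(f+s)_+^2\le Je^{2s}$ for all real $s$, which says that $\varphi$ is a score.

For a score $\ell$, \eqref{eq:cs} gives $G(\ell\ge\mathcal I(z)+t)\le e^{-t/2}$, so $\E_G(\ell-\mathcal I(z))_+\le2$. Since $\E_G\ell=\ell(z)$, this proves the first part of~\eqref{eq:score} and the bound $\E_G|\ell-\mathcal I(z)|\le\mathcal I(z)-\ell(z)+4$. The second part follows from~\eqref{eq:moments}.
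\end{proof}

Keep this notation, and write $\Sigma=\Cov(G)$ and $\norm w_z=\norm{\Sigma^{-1/2}w}$. The next bound is an analogue of the self-concordance of the Cram\'er transform \cite{be19}. We use $\mathcal I$ because it determines cap masses up to constant factors, which Chernoff bounds fail to do even for the Gaussian.

\begin{lemma}[Dimension-free smoothness]\label{lem:smooth}
If $\norm w_z\le c$, then $\mathcal I(z+w)\le\varphi(z+w)+C\norm w_z^2$.
\end{lemma}
\begin{proof}
Put $r=\norm w_z$ and $\xi(x)=w^T\Sigma^{-1}(x-z)$. Then $\norm\xi_G=r$, and $\E_G[(1+\xi)g]=g(z+w)$ for every affine $g$. Under $G$, the function $f$ is nonnegative with mean one, so $\norm f_G\le C$. Hence $\Delta=f(z+w)-1$ satisfies $|\Delta|\le Cr$. We must show that
\[
 \E_Pg_+^2\ge J\exp(-2\Delta-Cr^2)\quad\text{whenever }g(z+w)=1.
\]
We may assume $\E_Pg_+^2\le4J$. Then $\E_Gg_+\le2$ by Cauchy--Schwarz, while $\E_Gg=g(z)\ge1-r\norm g_G$. Thus $\E_G|g|\le3+r\norm g_G$. For small $r$, \eqref{eq:moments} gives $\norm g_G\le C$.

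Pointwise, $(1+\xi)g\le|1+\xi|g_++\xi^2|g|$. Integrate against $G$ and use~\eqref{eq:moments} and Cauchy--Schwarz:
\[
 1-Cr^2\le J^{-1}\E_P\bigl[f_+|1+\xi|g_+\bigr]\le J^{-1/2}\bigl(\E_G[f(1+\xi)^2]\bigr)^{1/2}\bigl(\E_Pg_+^2\bigr)^{1/2}.
\]
Finally, $\E_G[f(1+\xi)^2]=1+2\Delta+\E_G[f\xi^2]\le1+2\Delta+Cr^2$. Rearranging proves the claim.
\end{proof}

Missed positives may lie outside the cap. The next lemma shows that their size in the local norm grows only linearly with their score deficit.

\begin{lemma}[Dominated laws in the local norm]\label{lem:local}
Let $V\le P/\beta$ be a probability law, and let $c\Sigma\preceq\wh\Sigma\preceq C\Sigma$. Suppose $J/\beta\le e^m$ with $m\ge1$, and put $s=(\mathcal I(z)-\varphi)_+$. For each orthogonal projection $\Pi$ of rank $k$ there is a function $E$ with $\norm E_{L^4(V)}\le Cm$ and
\[
 \norm{\Pi\wh\Sigma^{-1/2}(x-z)}\le C\bigl(\sqrt k+s(x)+E(x)\bigr).
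\]
\end{lemma}
\begin{proof}
Let $R=e^{-2s}P/m_0$, where $m_0$ normalizes. This law is log-concave because $s$ is convex. Since $\varphi$ is a score,
\[
 m_0=\int_0^\infty2e^{-2t}P(s\le t)\,dt\le\int_0^\infty2e^{-2t}Je^t\,dt=2J.
\]
Both $R$ and $G$ dominate $\ind\{f\ge1\}P/(2J)$, which has mass at least $1/(2e^2)$. By Lemma~\ref{lem:overlap}, we may apply~\eqref{eq:paouris} to $\wh\Sigma^{-1/2}(X-z)$ under $R$. For a suitable constant $C'$, Markov's inequality shows that
\[
 U=\bigl(\norm{\Pi\wh\Sigma^{-1/2}(X-z)}/C'-\sqrt k\bigr)_+
\]
satisfies $R(U\ge t)\le e^{1-t}$. Consequently,
\[
 P(U-3s\ge t)=m_0\E_R\bigl[e^{2s}\ind\{3s\le U-t\}\bigr]\le2Je^{-2t/3}\E_Re^{2U/3}\le CJe^{-2t/3}.
\]
The same event has $V$-probability at most $Ce^{m-2t/3}$. Take $E=(U-3s)_+$.
\end{proof}

The algorithm needs approximations to $\varphi$ and $\Sigma$. Section~\ref{sec:implementation} proves the following statement.

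\begin{lemma}[Computing the cap]\label{lem:compute}
Given $z$ with $\mathcal I(z)\le CN$, one can compute in polynomial time, with probability $9/10$, an affine $\wh\varphi$ and a matrix $\wh\Sigma$ such that $\norm{\wh\varphi-\varphi}_P\le\beta$ and $c\Sigma\preceq\wh\Sigma\preceq C\Sigma$.
\end{lemma}

\section{Rare comparators}\label{sec:rare}
Suppose $P(H)\le a:=10A\alpha\le1/100$. It suffices to find $h$ with $P(h)\le Ca$ and $\FN(h)\le C\beta$. In this section we use only $P(H)\le a$ and $\FN(H)\le\beta$, so we may enlarge $H$ to have mass exactly $a$.

Put $\tau=\log(1/a)$. The log-survival function of $P$ in the normal direction of $H$ is concave. Its tangent at the boundary gives a score $\ell$ with $H=\{\ell\ge\tau\}$. We measure progress by
\[
 \Gamma(z)=\mathcal I(z)-\ell(z)+3+|\ell(z)-\tau|.
\]
By~\eqref{eq:score},
\begin{equation}\label{eq:gamma}
 \Gamma(z)\ge1,\qquad |\mathcal I(z)-\tau|\le2\Gamma(z).
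\end{equation}

\begin{lemma}[One round of descent]\label{lem:round}
Suppose $z$ and $D$ are given with $\Gamma(z)\le D\le CN$. Put $M=D+L$ and $\eta=c_1D/M^2$, for a small universal $c_1>0$. One can compute $h\in\mathcal H_d$ and $z'$ in polynomial time so that, with probability at least $1/2$, either $h$ is good or $\Gamma(z')\le(1-\eta/4)D$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compute} at $z$ and set $h=\{\wh\varphi\ge\tau-4\}$. We have $P(|\wh\varphi-\varphi|>1)\le\beta^2$. Since $\varphi$ is a score, $P(h)\le e^5a+\beta^2$. We may therefore assume $\FN(h)>C_1\beta$ for a large constant $C_1$.

Let $V\le P/\beta$ be the law of $X$ given $Y=1$ and $X\notin h$. We shrink distant mistakes toward $z$. Define
\[
 u(x)=\tau-4-\wh\varphi(x)>0,\qquad \theta(x)=\frac M{M+u(x)},\qquad W=\theta(X)\wh\Sigma^{-1/2}(X-z),\quad X\sim V.
\]
By~\eqref{eq:gamma}, $J/\beta\le e^{2D}a/\beta\le e^{CM}$. The deficit $s$ of Lemma~\ref{lem:local} satisfies
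\[
 \theta s\le\theta\bigl(2D+4+u+|\wh\varphi-\varphi|\bigr)\le CM+|\wh\varphi-\varphi|,
\]
and $\norm{\wh\varphi-\varphi}_{L^4(V)}\le C\beta^{3/4}$ by~\eqref{eq:moments}. Lemma~\ref{lem:local} thus shows that $W$ satisfies~\eqref{eq:profile}.

Consider the two affine functions
\[
 \psi_\pm=\varphi-\ell+3\pm(\ell-\tau).
\]
They satisfy $\max_\pm\psi_\pm(z)=\Gamma(z)\le D\le M$. If $x\in H\setminus h$ and $|\wh\varphi(x)-\varphi(x)|\le1$, then $\ell(x)\ge\tau$ gives $\psi_\pm(x)\le\varphi(x)-\tau+3\le-u(x)$. For such $x$,
\[
 \psi_\pm\bigl(z+\theta(x-z)\bigr)\le(1-\theta)M-\theta u=0.
\]
These points have $V$-probability at least $1-2/C_1$. Applying~\eqref{eq:score} to $\ell$ and to $\varphi$ shows that the functions $w\mapsto\psi_\pm(z+\wh\Sigma^{1/2}w)$ have gradients of norm at most $CD$. Apply Lemma~\ref{lem:short} to them, choosing $\kappa$ small and then $C_1$ large. It gives $y=\wh\Sigma^{1/2}w$ with
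\[
 \norm y_z\le CM,\qquad \psi_\pm(z+y)\le D/2.
\]
Set $z'=z+\eta y$. For small $c_1$, Lemma~\ref{lem:smooth} applies and yields
\[
 \Gamma(z')\le\max_\pm\psi_\pm(z')+C\eta^2M^2\le(1-\eta)D+\eta D/2+Cc_1\eta D\le(1-\eta/4)D.
\]
The failure probabilities of Lemmas~\ref{lem:compute} and~\ref{lem:short} and of rejection sampling sum to less than $1/2$.
\end{proof}

\begin{proposition}[Search for a rare cap]\label{prop:rare}
Suppose $P(H)\le10A\alpha$ and $\emptyset$ is not good. With probability $4/5$, polynomial-time preprocessing gives polynomially many searches of $O(N+L^2)$ rounds, one of which is correct. For the standard Gaussian there is a correct search of $O(N)$ rounds.
\end{proposition}
\begin{proof}
We first find $z_0$ with $\Gamma(z_0)\le CN$. Since $\emptyset$ is not good, we may assume $\Pp(Y=1)\ge2\cdot10^4\beta$. Apply Lemma~\ref{lem:partition} to $P$ and the law $V$ of $X$ given $Y=1$. The cells cover at least half of $V$, so one of them has $V_K(H)\ge1-10^{-4}$. For this cell, $P_K(\ell\ge\tau)\ge1/4$. Since $P(K)\ge\beta^C$ and $\ell$ is a score, $P_K(\ell\ge CN)\le1/8$ for a large $C$. Now~\eqref{eq:smallball} gives $\norm\ell_{P_K}\le CN$.

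Let $z_0$ estimate the mean of $P_K$ with Mahalanobis error at most $1/8$. Then $|\ell(z_0)|\le CN$. By~\eqref{eq:centroid}, every affine $f$ with $f(z_0)=1$ has
\[
 \E_Pf_+^2\ge P(K)P_K(f\ge1)\ge\beta^C(1/e-1/8).
\]
Hence $\Gamma(z_0)\le D_0:=CN$. We start one search from the estimated mean of each cell.

Round $t$ applies Lemma~\ref{lem:round} with $D=D_t$, where
\[
 D_{t+1}=D_t-\frac{c_1D_t^2}{4(D_t+L)^2}.
\]
Declare $z$ valid at time $t$ if $\Gamma(z)\le D_t$. While $D_t\ge L$, each round lowers $D_t$ by at least $c_1/16$. Afterward, each round raises $1/D_t$ by at least $c_1/(16L^2)$. Thus $D_T<1$ for some $T=O(N+L^2)$, and by~\eqref{eq:gamma} no state is then valid.

For the Gaussian we use an explicit quadratic potential. Choose $b$ whose Gaussian upper tail lies in $[a,2a]$, so that $4\le b^2\le2N$. Then $H\subseteq\{z_*^Tx\ge b^2\}$ for some $z_*$ of norm $b$. Redefine
\[
 \Gamma(z)=1+\tfrac12\norm{z-z_*}^2,\qquad h=\bigl\{x:z^Tx\ge\tfrac12(\norm z^2+b^2)-1\bigr\}.
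\]
If $z=0$, then $h$ is empty. Otherwise its distance from the origin is at least $\sqrt{b^2-2}$, so $P(h)\le Ca$ by Mills' ratio. The tangent of $\Gamma$ at $z$ is
\[
 \psi(x)=1+(z-z_*)^Tx-\tfrac12(\norm z^2-b^2),
\]
which is negative on $H\setminus h$.

Suppose $\Gamma(z)\le D\le2N$ and $h$ is not good. Then $\norm{\nabla\psi}\le D$ and $\norm z\le C\sqrt N$. By the Gaussian form of~\eqref{eq:dominated}, Lemma~\ref{lem:short} applies to the missed positives with $M=\sqrt N$. It gives $w$ with $\norm w\le C\sqrt N$ and $\psi(w)\le D/2$. For $\eta=c_1D/N$ and $z'=z+\eta(w-z)$,
\[
 \Gamma(z')=\psi(z')+\tfrac12\eta^2\norm{w-z}^2\le(1-\eta/4)D.
\]
Start at $z_0=0$ with $D_0=2N$, and define validity as before. Each round raises $1/D_t$ by at least $c_1/(4N)$, so $O(N)$ rounds suffice.
\end{proof}

\section{The learning algorithms}\label{sec:algorithm}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}(a)]
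Let $\varepsilon_0$ be a small constant multiple of $\varepsilon$, and fix $H$ with $\err_\lambda(H)\le\OPT_\lambda+\varepsilon_0$. The least $\alpha\in\{2^j\varepsilon_0:j\ge0\}$ with $\alpha\ge\err_\lambda(H)$ is at most $2(\OPT_\lambda+\varepsilon_0)$. It suffices to list a halfspace that is good for this $\alpha$.

The list contains $\emptyset$ and $\R^d$. The latter is good if $\alpha>1/(1000A)$ or $P(H)\ge1-10A\alpha$. For every grid value $\alpha\le1/(1000A)$, compute $h_0$ and prepare the searches of Propositions~\ref{prop:large} and~\ref{prop:rare}. Unless a constant classifier is good, with constant probability one of these searches is correct for the relevant $\alpha$. Run each $T$-round search $5\cdot4^T$ times and list all candidates. Section~\ref{sec:reuse} shows that the runs can share polynomially many samples and still produce a good candidate with constant probability.

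Repeat the whole procedure $O(\log(1/\delta))$ times. On a fresh sample, estimate $\err_\lambda$ for every candidate within $\varepsilon_0$, and return an empirical minimizer. For $n$ candidates this takes $O(\lambda^2\varepsilon_0^{-2}\log(n/\delta))$ samples, which is polynomial. The output satisfies~\eqref{eq:goal}.

Since $N\le\log(\lambda/\varepsilon_0)$ and $T=O(N+L^2)$, we have $4^T\le\poly(1/\varepsilon)\exp(O(\log^2\lambda))$. For the Gaussian, $T=O(N)$ and $4^T\le\poly(\lambda/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Use the same grid, repetition, and validation. For the relevant $\alpha$, we may assume~\eqref{eq:warm} and $\FN(h_0)>\beta$, since otherwise $h_0$ is good. Apply Lemma~\ref{lem:partition} to $P$ conditioned on $h_0^c$ and to the law $V$ of $X$ given $Y=1$ and $X\notin h_0$. Intersect the cells with $h_0^c$.

Let $h$ be the union of $h_0$ and all cells with $V_K(H)\ge1-10^{-4}$. By~\eqref{eq:cell},
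\[
 P(h\setminus h_0)\le4P(H\setminus h_0)\le C\alpha.
\]
In every other cell, more than a $10^{-4}$ fraction of the positives lie outside $H$. These cells therefore contain positives of total probability at most $10^4\beta$. The uncovered part of $h_0^c$ contributes at most $\beta$. Hence $h$ is good.

The learner minimizes the empirical $\err_\lambda$ over all unions of $h_0$ with cells. This can be done one cell at a time. The logarithm of the number of unions is polynomial, so polynomially many samples give excess error at most $\varepsilon_0$ over $h$.
\end{proof}

\section{Implementation and sample complexity}\label{sec:implementation}
\subsection{Computing the weighted cap}
\begin{proof}[Proof of Lemma~\ref{lem:compute}]
The definitions are affine invariant, so we first whiten $P$ to constant accuracy. We have $J\ge\beta^C$. Cauchy--Schwarz gives $\norm z=\norm{\E_GX}\le CJ^{-1/2}$. Also $P(1\le f\le4)\ge J/e^2-J/16$, so $\norm f_P\le C/J$ by~\eqref{eq:smallball}. The minimizer of the convex function $v\mapsto\E(1+v^T(X-z))_+^2$ therefore lies in a known ball of polynomial radius. On that ball, stochastic gradients have polynomial second moment. For any $\zeta=\beta^{O(1)}$, projected stochastic gradient descent finds in polynomial time, with probability $99/100$, an affine $\wh f$ with $\wh f(z)=1$ and $\E\wh f_+^2\le J+\zeta^2$.

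For real $s,t$ we have $t_+^2-s_+^2-2s_+(t-s)\ge(t_+-s_+)^2$. Since $\E f_+(\wh f-f)=J(\wh f(z)-f(z))=0$, it follows that $\E(\wh f_+-f_+)^2\le\zeta^2$. By Chebyshev's inequality, $\{f\ge1\}$ has a subset $S$ of mass at least $cJ$ on which $|\wh f_+-f|\le4\zeta/\sqrt J$. Take $\zeta$ small enough that this is at most $1/2$. Then $\wh f\ge1/2$ on $S$, and~\eqref{eq:smallball} gives
\[
 \norm{\wh f-f}_P\le C\zeta J^{-3/2}.
\]
Let $\wh J$ estimate $\E\wh f_+^2$ within $\zeta$, and put $\wh\varphi=-\log\wh J+2(\wh f-1)$. For sufficiently small $\zeta=\beta^{O(1)}$, this has the required accuracy.

The halfspace $K=\{\wh f\ge1/2\}$ contains $S$ and has mass at most $8J$. Thus $P_K$ and $G$ both dominate $\ind_SP/(8J)$. By Lemma~\ref{lem:overlap}, applied in both directions, their covariances are comparable. Take $\wh\Sigma$ to be the empirical covariance of $P_K$.
\end{proof}

\subsection{Sharing samples between runs}\label{sec:reuse}
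Consider a correct $T$-round search. Draw $B=CT^2$ independent batches for each round in advance. At most $B^t$ states are reachable at time $t$, and they are independent of the batches of round $t$. Say that a batch succeeds for a valid state if it yields a good candidate or a valid new state. By Hoeffding's inequality, with probability at least $1-TB^Te^{-B/8}\ge99/100$, every reachable valid state has at least $B/4$ successful batches.

On this event, a run that chooses a uniformly random batch in each round produces a good candidate with probability at least $4^{-T}$. Among $5\cdot4^T$ such runs, one does so with probability at least $1-e^{-5}$. Only $BT$ batches are drawn, and $T=O(N^2)$.

\section{A lower bound under the Laplace marginal}\label{sec:lower}
A Label Cover instance is a bipartite graph with a map $\pi_e:[Q]\to[Q]$ on each edge $e=(y,y')$. A labeling of the vertices by $[Q]$ satisfies $e$ if $\pi_e$ sends the label of $y$ to that of $y'$. We use the theorem of Moshkovitz and Raz \cite{mr10}. For each fixed $s>0$, there are a constant $Q$ and a polynomial-time reduction from 3SAT on $n$ clauses to instances of size $n^{1+o(1)}$. Satisfiable formulas give fully satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than an $s$ fraction of the edges.

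\begin{lemma}[Sparse inequalities]\label{lem:sparse}
For each integer $B\ge1$ there are constants $Q$ and $K\ge2B$, and a polynomial-time map from formulas with $n$ clauses to vectors $a_1,\dots,a_m\in\R^d$, with $d\le n^{1+o(1)}$ and $\norm{a_j}_1\le Q+2$, such that the following hold.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, some $v\in\{0,1\}^d$ has $v^Ta_j\ge1/(4Q)$ for all but a $2/K$ fraction of the $j$.
\item[(ii)] Otherwise, every $v\in\R^d$ has $v^Ta_j\le0$ for at least a $B/K$ fraction of the $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $s<1/(8B^2)$. Introduce a variable $v_0$, and a variable $v_{y,i}$ for each vertex $y$ and label $i$. For each edge $e=(y,y')$, include $2B+1$ copies of each of the linear forms
\[
 v_0,\qquad \sum_iv_{y,i}-\frac{v_0}2,\qquad v_{y',\pi_e(i)}-v_{y,i}+\frac{v_0}{4Q}\quad(i\in[Q]),
\]
and one copy of each of
\[
 \frac{v_0}{4Q}-v_{y,i},\qquad \frac{v_0}{4Q}-v_{y',i}\quad(i\in[Q]).
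\]
There are $K=(2B+1)(Q+2)+2Q$ forms per edge. For~(i), take $v_0=1$ and the indicators of a satisfying labeling. Exactly two forms per edge are then below $1/(4Q)$.

For~(ii), suppose that less than a $B/K$ fraction of the forms are nonpositive at $v$. At least half the edges then have at most $2B$ nonpositive forms. On such an edge, all repeated forms are positive. Hence $v_0>0$, some $i$ has $v_{y,i}>v_0/(2Q)$, and $v_{y',\pi_e(i)}>v_0/(4Q)$. Give each vertex $y$ the list $\{i:v_{y,i}\ge v_0/(4Q)\}$. The endpoints of such an edge have lists of size at most $2B$ that contain a satisfying pair. Choosing labels uniformly from the lists satisfies an expected fraction at least $1/(8B^2)>s$ of the edges. The formula is therefore satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:sparse} with $B=8\lceil C\rceil+4$, and set
\[
 \varepsilon=1/K,\qquad S=\lceil12Q\sqrt{Kd}\,\rceil,\qquad \lambda=4^{(Q+2)S}.
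\]
Then $\log\lambda=O(\sqrt d)$. Let $V$ be the law of $X+Sa_j$, where $X\sim P$ and $j$ is uniform. By the triangle inequality,
\[
 \frac{dV}{dP}(x)=\frac1m\sum_je^{\norm x_1-\norm{x-Sa_j}_1}\le e^{(Q+2)S}\le\lambda.
\]
Draw $X\sim P$ and set $Y=1$ with probability $\lambda^{-1}(dV/dP)(X)$. The marginal is exactly $P$, we have $\Pp(Y=1)=1/\lambda\le1/4$, and
\[
 \err_\lambda(h)=\FP(h)+V(h^c).
\]

Suppose the formula is satisfiable. Take $v$ from~(i) and $H=\{v^Tx\ge S/(8Q)\}$. Since $\Var(v^TX)\le2d$, Chebyshev's inequality gives $P(|v^TX|\ge S/(8Q))\le1/K$. Hence $\FP(H)\le1/K$ and $V(H^c)\le3/K$. A halfspace satisfying~\eqref{eq:goal} therefore has $\err_\lambda\le(4C+1)/K$.

Suppose the formula is unsatisfiable, and let $h\in\mathcal H_d$. If $P(h)\ge1/2$, then $\FP(h)\ge1/4\ge B/(2K)$. Otherwise, symmetry of $P$ lets us write $h=\{v^Tx\ge t\}$ with $t>0$. Whenever $v^Ta_j\le0$, the point $X+Sa_j$ lies outside $h$ with probability at least $1/2$. By~(ii), $V(h^c)\ge B/(2K)$. In both cases $\err_\lambda(h)\ge(4C+2)/K$.

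We can thus decide satisfiability by running the learner and estimating the error of its output within $1/(3K)$, using $O(\lambda^2)$ further samples. The density and the label probability are explicit, so the digits that are read can be generated with negligible statistical error and polynomial overhead. A learner with the stated running time would decide 3SAT in time $\poly(n)\exp(O(d^{1-\gamma/2}))=2^{o(n)}$.
\end{proof}

\section{Discussion}
The exponent in these results reflects how far a subpopulation can move. A subpopulation of relative mass $1/\lambda$ can be displaced by about $\log\lambda$ standard deviations under a log-concave law, and by about $\sqrt{\log\lambda}$ under the Gaussian. The square of this distance governs both the number of descent rounds and the size of the constraint system that the labels can encode. An improper learner can treat the subpopulations separately, whereas a proper learner must fit one halfspace to all of them.

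Theorems~\ref{thm:main} and~\ref{thm:lower} leave a factor $(\log\lambda)^{o(1)}$ in the exponent, which comes from the size of the Label Cover reduction. We have not determined the best approximation factor, as a function of $\lambda$, that a proper learner can achieve in polynomial time. The constants and polynomial exponents in the upper bounds are also unoptimized.

\end{document}
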